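# Long-Term Adversarial Training of Wide Networks: From AT Degeneration to Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) of wide networks is usually studied through the neural tangent kernel (NTK). In this framework, Fu and Wang (2024) found that long AT *degenerates* to standard training, and they left open whether the nonlinearity of a finite network lets AT do better. This paper proves that for min-max AT, degeneration is only a transient. As in their work, the input dimension tends to infinity first. At any depth, AT with width $m$ and small radius $\rho$ leaves the kernel regime at time $\Theta(m/\rho^2)$, whereas standard training never leaves it. For one hidden layer with a 2-homogeneous activation, we determine what follows. At time $m^2/\rho^2$ the neurons obey an explicit feature-learning flow. For almost every label vector, this flow approaches the **global minimum of a variation norm** among all interpolants, with no convergence assumption. Consequently, AT learns parities robustly from polynomially many samples, while standard training of the same network, Adv-NTK and every other kernel method need exponentially many.

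## 1 Introduction

Adversarial training (AT) fits a network to the worst perturbation of each training input (Madry et al., 2018). Its outcome depends strongly on how long it runs (Rice et al., 2020), so a theory of AT has to describe the whole trajectory.

Fu and Wang (2024) proposed such a theory for wide networks. They replaced the constrained attack by a gradient flow and sent the input dimension, and then the widths, to infinity. Training is then governed by two frozen kernels, the NTK and the *adversarial regularization kernel* (ARK). Its long-time limit is the kernel interpolant of standard training, a phenomenon they named *AT degeneration*. In their experiments, however, the best finite-width networks outperformed their infinite-width algorithm Adv-NTK. They conjectured that nonlinearity supplies the extra robustness. This raises the question: *Does long-term AT keep a wide network in the kernel regime, and if not, what does the network learn?*

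We answer it for the original min-max objective. For an NTK-parameterized network of width $m$ with one hidden layer, training has three time scales.

| Training time | Behavior |
|---|---|
| $t=O(1)$ | AT agrees with standard training and approaches the kernel interpolant. |
| $t\asymp m/\rho^2$ | The neurons move so as to erase the initial ARK, independently of the labels. |
| $t\asymp m^2/\rho^2$ | The labels drive feature learning, toward an interpolant of minimum variation norm. |

The mechanism is a kink in the loss. A gradient-flow attack is proportional to the residual, so it vanishes when the data are fitted. The constrained attack does not vanish. Its loss on one sample is approximately
$$\tfrac12\big(|f(x_i)-y_i|+\rho\sqrt{\mathrm{ARK}(x_i,x_i)}\big)^2 .$$
The absolute value pins the network to the data, and the network then slides along the set of interpolants so as to decrease the trace of the ARK.

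There are two main difficulties. A nonsmooth flow must be followed for time $m^2/\rho^2$, far beyond the reach of linearization. The limiting flow is then nonconvex and escapes to infinity, and its normalized kernel may become singular. We handle the first by energy dissipation and the second by showing that the possible limits of the dual variable form a finite set.

Our contributions are as follows.

1. At any depth, we identify the high-dimensional limit of min-max AT and the lifetime of its kernel regime (Theorems 1 and 2).
2. For one hidden layer, we derive the dynamics on all three time scales and prove global optimality of the endpoint (Theorems 3 and 4).
3. We prove an exponential separation between finite-width AT and Adv-NTK, which confirms the conjecture of Fu and Wang in this model (Theorem 5).

## 2 Related Works

**AT of wide networks.** Gao et al. (2019) prove convergence of AT near initialization. Zhang and Li (2023) and Hou (2026) study robustness and overfitting for fixed kernels. Wang et al. (2022) show that lazy networks are vulnerable, and Melamed et al. (2023) trace vulnerability to untrained weights orthogonal to the data. Loo et al. (2022) observe empirically that the NTK changes during AT. Feature learning under AT has been proved for structured data models (Allen-Zhu and Li, 2021; Li and Li, 2025). To our knowledge, no earlier result follows AT from the kernel regime to its endpoint outside that regime.

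**Slow drift after interpolation.** Label noise and sharpness-aware minimization induce slow flows along interpolants (Li et al., 2022; Wen et al., 2023), and label noise can end lazy training in linear networks (T. Zhang et al., 2026). Weight decay moves homogeneous networks from a kernel predictor to KKT points of a norm minimization problem (Lyu et al., 2024). Links between input and weight perturbations appear in Ma and Ying (2021) and Y. Zhang et al. (2024). Ribeiro et al. (2023) show that small-radius AT interpolates exactly in overparameterized linear regression.

**Mean-field limits.** The statistical advantage of variation norms over kernels is known (Bach, 2017; Wei et al., 2019). Our limiting flow is a variable-projection flow of the type studied by Barboni et al. (2025). They impose a regularizer and two learning rates, whereas here both effects come from the attack. Chizat and Bach (2018, 2020) and Petit et al. (2026) prove global optimality of mean-field flows *provided that they converge*. We adapt the escape argument of Chizat and Bach, and prove the convergence that it needs. Our dimension count is in the spirit of Drusvyatskiy and Lewis (2013).

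## 3 Preliminaries

**Notations.** There are $M$ samples with labels $y\in\mathbb R^M$. The input dimension is $d$ and the hidden width is $m$. Inputs have the form $x=\sqrt d\,Q_dz$, where $z\in\mathbb R^k$ and $Q_d\in\mathbb R^{d\times k}$ has orthonormal columns. The training points $z_1,\dots,z_M$ are fixed. Every training set with a fixed normalized Gram matrix has this form. We write $\langle\cdot\rangle$ for the average over the $m$ neurons. Limits of random quantities are in probability.

**Adversarial training.** A network with a dense first layer can be written as $F(\vartheta,Wx/\sqrt d)$, where $W\in\mathbb R^{m\times d}$ and $\vartheta$ collects the other parameters. We assume that $\nabla F$ is locally Lipschitz and that $W_0$ has i.i.d. $\mathcal N(0,1)$ entries. For a threat set $B_d\subset\mathbb R^d$, AT minimizes
$$L_d(W,\vartheta)=\frac12\sum_{i=1}^M\max_{\delta\in B_d}\Big(F\big(\vartheta,W(x_i+\delta)/\sqrt d\big)-y_i\Big)^2.\tag{1}$$

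**Gradient flow.** A loss $L$ of this form is locally semiconvex. The subdifferential of each summand is the convex hull of the gradients at its maximizers (Clarke, 1975). Hence $\dot\theta\in-\partial L(\theta)$ has a unique solution, with $\dot L=-\|\dot\theta\|^2$ almost everywhere (Brezis, 1973). It is global because
$$\|\theta_t-\theta_{t'}\|^2\le(t-t')L(\theta_{t'})\qquad(t\ge t').\tag{2}$$
All parameters are trained at the same rate, without weight decay.

## 4 Long-Term Adversarial Training of Wide Networks

### 4.1 Adversarial Examples in High Input Dimension

**Assumption 1.** The set $B_d$ is compact and convex, $\max_{\delta\in B_d}\|\delta\|_2=o(\sqrt d)$, and $d^{-1/2}\,\mathbb E\max_{\delta\in B_d}g\cdot\delta\to\rho$ for $g\sim\mathcal N(0,I_d)$.

Examples are the $\ell_2$ ball of radius $\rho$ and the $\ell_\infty$ ball of radius $\rho\sqrt{\pi/(2d)}$. This is the perturbation scale of Fu and Wang's theory. For $w\in\mathbb R^{m\times k}$, define
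$$L(w,\vartheta)=\frac12\sum_{i=1}^M\max_{\|e\|_2\le\rho}\big(F(\vartheta,wz_i+e)-y_i\big)^2.\tag{3}$$

**Theorem 1 (Limit in the input dimension).** *Suppose Assumption 1 holds, and fix $m$, $T$ and $\vartheta_0$. Let $(W^d_t,\vartheta^d_t)$ be the flow of (1), and $(w_t,\vartheta_t)$ the flow of (3) started at $(W_0Q_d,\vartheta_0)$. As $d\to\infty$,*
$$\sup_{t\le T}\Big(\|W^d_t-W_0-(w_t-w_0)Q_d^\top\|_F+\|\vartheta^d_t-\vartheta_t\|\Big)\to0 .$$
*Moreover, a test attack satisfying Assumption 1 with radius $\rho'$ acts in the limit as the ball $\|e\|_2\le\rho'$. The diagonal ARK entry $\|\nabla_xF\|^2$ becomes $\|\nabla_eF\|^2$.*

The proof is in Appendix A. From now on AT means the flow of (3), and $w_0$ is standard Gaussian. We write $f_t(z)=F(\vartheta_t,w_tz)$ and $F_i(e)=F(\vartheta,wz_i+e)$. The trace of the ARK is
$$\mathcal E=\sum_{i=1}^M\|\nabla_eF_i(0)\|^2 .$$

### 4.2 Lifetime of the Kernel Regime

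Consider the multilayer perceptron of Fu and Wang, at any fixed depth and with scalar output:
$$h^1=wz+b^1+e,\qquad h^{l+1}=m^{-1/2}W^{l+1}\phi(h^l)+b^{l+1}.$$
The initial weights are i.i.d. $\mathcal N(0,1)$ and the initial biases are i.i.d. $\mathcal N(0,\sigma_b^2)$.

**Assumption 2.** Both $\phi$ and $\phi'$ are Lipschitz. At initialization, the normalized Gram matrix of the last hidden layer has a positive definite limit as $m\to\infty$, and the limit $\mathcal E_0$ of $\mathcal E$ is positive.

**Theorem 2 (Lifetime of the kernel regime).** *Under Assumption 2 there are $c,c',\rho_0>0$ such that, for every fixed $\rho\in(0,\rho_0]$ and $m\to\infty$:*

*(a) If $t_m=o(m)$, the NTK and ARK on the training set change by $o_p(1)$ during $[0,t_m]$.*

*(b) With probability tending to one, $\mathcal E\le\mathcal E_0-c'$ at time $cm/\rho^2$.*

*For standard training ($\rho=0$), the conclusion of (a) holds on $[0,\infty)$.*

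The proof is in Appendix B.

**Remark 1.** The drop $c'$ does not depend on $\rho$, so a weaker attack only postpones it. Since $\mathcal E$ is also the trace of the part of the NTK contributed by $b^1$, the tangent features change as well. The finite-horizon linearization of Fu and Wang is not contradicted.

### 4.3 Adversarial Training Dynamics beyond the Kernel Regime

We now take one hidden layer,
$$F(a,wz+e)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\phi(w_j\cdot z+e_j),\qquad w_j\sim\mathcal N(0,I_k),\quad a_j\sim\mathcal N(0,\sigma^2),$$
with independent initial weights and $\sigma\ge0$. The activation is $\phi(u)=\frac12c_+u^2$ for $u\ge0$ and $\frac12c_-u^2$ for $u<0$, where $|c_\pm|\le1$. The squared ReLU is $(c_+,c_-)=(1,0)$. For a single neuron $w\in\mathbb R^k$, put
$$\Phi(w)=\big(\phi(w\cdot z_i)\big)_{i\le M},\qquad V(w)=\sum_i\phi'(w\cdot z_i)^2,\qquad\psi=\Phi/\sqrt V .$$
Ratios are set to zero at $w=0$.

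**Assumption 3.** $V(w)>0$ for $w\ne0$, and the coordinates of $\Phi$ are linearly independent functions.

The first condition holds if no closed half-space through the origin contains all $z_i$. If $c_+c_-\neq0$, it suffices that the $z_i$ span $\mathbb R^k$. The second holds if $c_+\ne c_-$ and the $z_i$ are nonzero and pairwise non-parallel, because the second derivatives then jump across distinct hyperplanes.

**Assumption 4.** The radius $\rho=\rho_m>0$ is bounded, and $\sigma\rho\sqrt{\log m}\to0$.

This allows every fixed radius when the output layer starts at zero, and every radius $o(1/\sqrt{\log m})$ when it is Gaussian. We call $y$ *generic* if it has no zero coordinate and avoids the Lebesgue null set of Lemma D.1.

Two limiting flows appear. The *free flow* moves one neuron $(a,w)$ by
$$a'=-aV(w),\qquad w'=-\tfrac12a^2\nabla V(w).\tag{4}$$
Along it $w$ converges (Lemma C.1). Let $\mu_0$ be the law of the limit under the initialization above. For $\sigma=0$ this is $\mathcal N(0,I_k)$.

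The *feature flow* $(\mu_s)_{s\ge0}$ transports $\mu_0$ along
$$\frac{dw}{ds}=v_{\alpha_s}(w),\qquad v_\alpha=\tfrac12\nabla(\alpha\cdot\psi)^2,\qquad\alpha_s=K(\mu_s)^{-1}y,\qquad K(\mu)=\int\psi\psi^\top d\mu.\tag{5}$$
It exists for all $s$ by Theorem 4. Its energy and predictor are
$$J_s=y\cdot\alpha_s,\qquad\bar f_s(z)=\int\frac{\alpha_s\cdot\Phi(w)}{V(w)}\,\phi(w\cdot z)\,d\mu_s(w).$$
Finally, let $f_t^{\rm lin}$ be the network linearized at initialization and trained *without* an attack.

**Theorem 3 (Three time scales).** *Suppose Assumptions 3 and 4 hold and $y$ is generic. As $m\to\infty$, uniformly for $z$ in bounded sets:*

*(a) For fixed $T$, $\sup_{t\le T}|f_t(z)-f_t^{\rm lin}(z)|\to0$. For standard training this holds with $T=\infty$.*

*(b) For fixed $\tau>0$, the empirical law of the neurons at time $\tau m/\rho^2$ converges to the law of the free flow at time $\tau$.*

*(c) For fixed $s>0$ and $\rho'\ge0$, at time $sm^2/\rho^2$,*
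$$\max_{\|e\|\le\rho'}\big|F(a,wz+e)-\bar f_s(z)\big|\to0,\qquad m\,\mathcal E\to J_s .$$

The proof is in Appendix C.

**Remark 2.** Neither limiting flow involves the radius or the threat model. The radius only sets the unit of time.

## 5 Feature Learning in Wide Networks

### 5.1 Long-Term AT Minimizes a Variation Norm

For $f:\mathbb R^k\to\mathbb R$, define
$$\|f\|_V=\inf\Big\{\int\sqrt{V(u)}\,d|\lambda|(u):\ f=\int\phi(u\cdot\,\cdot\,)\,d\lambda(u)\Big\},$$
where $\lambda$ ranges over signed measures on the unit sphere. This is a weighted version of the variation norm of Bach (2017). Let $\mathrm{OPT}=\min\{\|f\|_V:f(z_i)=y_i\text{ for all }i\}$.

**Theorem 4 (Global optimality).** *Suppose Assumption 3 holds, $y$ is generic, and $\mu_0$ has full support and a finite second moment. Then (5) has a unique solution on $[0,\infty)$, every $\bar f_s$ interpolates the data, and*
$$\lim_{s\to\infty}\|\bar f_s\|_V=\mathrm{OPT}.$$

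The proof is in Appendix D. By weak compactness of bounded measures, every limit point of $\bar f_s$ is a minimum-norm interpolant.

**Remark 3.** Sending $m\to\infty$ and then $t\to\infty$ gives the kernel interpolant, by Theorem 3(a). This is AT degeneration. Letting the training time grow like $m^2/\rho^2$ gives the different answer of Theorem 4.

### 5.2 Finite-Width AT versus Adv-NTK

Let $\phi$ be the squared ReLU, and let the $z_i$ be i.i.d. uniform on $\{\pm1\}^k$. For $U\subseteq[k]$ of odd size, let $\chi_U(z)=\prod_{l\in U}z_l$. The labels are $y_i=\chi_U(z_i)+\zeta_i$, with independent $\zeta_i$ uniform on $[-1/M,1/M]$. The noise only serves to make $y$ generic. The robust risk is
$$\mathcal R(f)=\mathbb E_z\max_{\delta\in B_d'}\big(f(x+\delta)-\chi_U(z)\big)^2,$$
where $B'_d\ni0$ satisfies Assumption 1 with any fixed radius $\rho'$.

**Theorem 5 (Exponential separation).**

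*(a) Let $M=k^{12}$ and suppose Assumption 4 holds. For every odd $U$, with probability $1-O(k^{-1/2})$ over the sample, the network trained on (1) satisfies*
$$\limsup_{s\to\infty}\ \lim_{m\to\infty}\ \lim_{d\to\infty}\ \mathcal R\big(f_{sm^2/\rho^2}\big)\le k^{-1/2}.$$

*(b) For any $M$, consider a method whose output has the form $g_0+\sum_ic_i\,\mathsf K(\cdot,z_i)$, where $g_0$ and $\mathsf K$ are chosen without knowledge of $U$ or the labels and the $c_i$ are arbitrary. Its clean risk, and hence its robust risk, averaged over odd $U$, is at least $1-(M+1)2^{1-k}$.*

The proof is in Appendix E.

**Remark 4.** Part (b) covers Adv-NTK with any choice of its trainable parameter, and the closed-form AT dynamics of Fu and Wang at any stopping time. By Theorem 3(a), it also covers standard training of the same wide network from the same initialization, run for any length of time.

## 6 Conclusions

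When the input dimension dominates the width, min-max AT ends the kernel regime at every depth. With one hidden layer, it goes on to learn a minimum variation-norm interpolant, which can need exponentially fewer samples than any kernel predictor.

The limits are sequential and give no rates in $m$ or $d$, so the separation is statistical and not computational. The perturbations have bounded effective radius, while the inputs have norm of order $\sqrt d$. The endpoint for deeper networks, for other activations, and for a Gaussian output layer at fixed radius remains open.

## References

- Z. Allen-Zhu, Y. Li. Feature purification: How adversarial training performs robust deep learning. FOCS, 2021.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- R. Barboni, G. Peyré, F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208, 2025.
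- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. 1998.
- H. Brezis. *Opérateurs maximaux monotones*. 1973.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- F. Clarke. Generalized gradients and applications. Trans. AMS, 1975.
- D. Drusvyatskiy, A. Lewis. Semi-algebraic functions have small subdifferentials. Math. Program., 2013.
- S. Fu, D. Wang. Theoretical analysis of robust overfitting for wide DNNs: An NTK approach. ICLR, 2024.
- R. Gao et al. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.
- Y. Hou. Adversarial robustness of NTK neural networks. arXiv:2604.25965, 2026.
- D. Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.
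- B. Li, Y. Li. On the clean generalization and robust overfitting in adversarial training from two theoretical views. ICML, 2025.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? ICLR, 2022.
- N. Loo et al. Evolution of neural tangent kernels under benign and adversarial training. NeurIPS, 2022.
- K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
- C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. NeurIPS, 2023.
- R. O'Donnell. *Analysis of Boolean Functions*. 2014.
- R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
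- A. Ribeiro et al. Regularization properties of adversarially-trained linear regression. NeurIPS, 2023.
- L. Rice, E. Wong, Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.
- Y. Wang, E. Ullah, P. Mianjy, R. Arora. Adversarial robustness is at odds with lazy training. NeurIPS, 2022.
- C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters. NeurIPS, 2019.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.
- G. Yang. Tensor programs II. arXiv:2006.14548, 2020.
- T. Zhang, K. Li. Understanding overfitting in adversarial training via kernel regression. arXiv:2304.06326, 2023.
- T. Zhang et al. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.
- Y. Zhang et al. On the duality between sharpness-aware minimization and adversarial training. arXiv:2402.15152, 2024.

## A Proof of Theorem 1

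We first show that $W_0B_d/\sqrt d$ converges in Hausdorff distance to the Euclidean ball of radius $\rho$. This is the Dvoretzky–Milman argument. At a unit vector, the support function of this set has the law of $d^{-1/2}\max_{\delta\in B_d}g\cdot\delta$. Its mean tends to $\rho$. By the Gaussian Poincaré inequality, its variance is at most $\max\|\delta\|^2/d\to0$. Convergence at the signed coordinate vectors bounds the sets, so the support functions are equi-Lipschitz. A finite net then gives uniform convergence on the sphere.

The same limit holds for $WB_d/\sqrt d$, uniformly over $\|W-W_0\|_F\le R$, because $R\max\|\delta\|/\sqrt d\to0$.

Regard both losses as functions of the displacement $\Delta=(\Delta_W,\Delta_\vartheta)$, with
$$\tilde L(\Delta)=L\big((W_0+\Delta_W)Q_d,\ \vartheta_0+\Delta_\vartheta\big).$$
The flow of $\tilde L$ is $\tilde\Delta_t=((w_t-w_0)Q_d^\top,\vartheta_t-\vartheta_0)$. By (2), both flows stay in a ball of radius $O_p(1)$. On that ball $\eta:=\sup|L_d-\tilde L|\to0$, and both functions are $\Lambda$-semiconvex with $\Lambda=O_p(1)$. Adding the two subgradient inequalities gives
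$$\tfrac12\tfrac{d}{dt}\|\Delta_t-\tilde\Delta_t\|^2\le2\eta+\Lambda\|\Delta_t-\tilde\Delta_t\|^2 .$$
Grönwall's inequality proves the first claim. The others follow from the Hausdorff convergence and from $W_t^d(W_t^d)^\top/d\to I_m$. ∎

## B Proof of Theorem 2

Let $a$ denote the output weights and $r_i=F_i(0)-y_i$. With probability tending to one, all weight matrices and hidden vectors have operator or Euclidean norm at most $C\sqrt m$ whenever $\|\theta-\theta_0\|\le\sqrt m$ and $\|e\|\le1$. Induction over the layers gives, on this set,
$$\|h^l(\theta)-h^l(\theta_0)\|\le C\|\theta-\theta_0\|,\qquad\|\nabla_eF_i\|\le C\|a\|/\sqrt m,$$
and shows that $\nabla_eF_i$ is $C$-Lipschitz in $e$. Hence
$$\max_{\|e\|\le\rho}|F_i(e)-y_i|=|r_i|+\rho\|\nabla_eF_i(0)\|+O(\rho^2).\tag{B.1}$$
Fix $\epsilon\in(0,1)$ such that the last hidden Gram matrix is uniformly positive definite on $\|\theta-\theta_0\|\le\epsilon\sqrt m$.

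**Part (a).** Let $q^l=\partial F/\partial\phi(h^l)$ at initialization. The empirical moments of the coordinates of $\sqrt m\,q^l$ converge to finite limits, by the master theorem of Yang (2020). Thus $\|q^l\|_4=O_p(m^{-1/4})$. Since $\phi'$ is bounded and Lipschitz, Hölder's inequality gives
$$\big\|\big(\phi'(h^l(\theta))-\phi'(h^l(\theta_0))\big)\odot q^l\big\|\le C\|\theta-\theta_0\|^{1/2}\,O_p(m^{-1/4}).$$
By backward induction, all vectors $\partial F/\partial h^l$ change by $o_p(1)$, uniformly on any ball of radius $o(\sqrt m)$. So do the vectors $m^{-1/2}\phi(h^l)$. Both kernels are polynomials in the inner products of these vectors, so (a) follows from (2).

**Part (b).** The loss is convex in the output layer. If $\theta^*$ differs from $\theta$ only in that layer, then
$$\|\dot\theta\|\,\|\theta-\theta^*\|\ge L(\theta)-L(\theta^*).\tag{B.2}$$

Fix $\eta\in(0,1)$ and put $L^*=\frac12\rho^2(\mathcal E_0+\eta)$. While $\|\theta-\theta_0\|\le m^{1/4}$, changing $a$ by at most $C\|r\|\le C\sqrt L$ makes all residuals zero. By (B.1) and the uniform estimate above, the resulting loss is at most $\frac12\rho^2(\mathcal E_0+\eta/2)$, provided $\rho_0$ is small compared with $\eta$. So (B.2) gives $\|\dot\theta\|\ge c_\eta\sqrt L$ while $L\ge L^*$. Therefore $L\le L^*$ after time $O_p(1)$ and path length $O_p(1)$.

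For $\rho=0$ the same argument applies with $L^*=0$ and bounds the entire path length by $O_p(1)$. This proves the statement about standard training.

By (2), the flow stays within $\epsilon\sqrt m$ of $\theta_0$ until $t_2=cm/\rho^2$, where $c$ depends only on $\epsilon$ and $\mathcal E_0$. There we may take for $\theta^*$ an interpolating output layer of norm at most $C$. Its loss is at most $C\rho^2/m$, so
$$\|\dot\theta\|\ge(L-C\rho^2/m)/(C\sqrt m).$$
Either $L(t_2)\le\rho^2\mathcal E_0/4$, or $-\dot L\ge c''\rho^4/m$ throughout. In both cases $L(t_2)\le L^*-c'\rho^2$, with $c'\in(0,1)$ independent of $\eta$ and $\rho$. By (B.1), $L\ge\frac12\rho^2(\mathcal E-C\rho)$. Hence
$$\mathcal E(t_2)\le\mathcal E_0+\eta+C\rho-2c' .$$
Choose $\eta=c'/2$ and then $\rho_0$ small. ∎

## C Proof of Theorem 3

### C.1 Proof Skeleton

We show that the flow reaches the kink of the loss and stays there, derive its equations on the kink, and pass to the limit on each slow time scale. We use the global existence in Theorem 4, whose proof is independent of this appendix.

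Write $\theta_j=(a_j,w_j)$, with norm $|\theta_j|$. The index $j$ is dropped inside averages and in equations that hold for each neuron. Constants $C_0$ depend only on the inputs and $\phi$. By homogeneity, $V(w)\asymp\|w\|^2$ and $\|\Phi\|\le C_0V$.

**Lemma C.1.** *Along (4), $|\theta|$ is nonincreasing, $w$ converges, and $a^2V(w)\to0$. The law of $w(\tau)$ has full support for every $\tau\in[0,\infty]$, and the matrices $K$ of these laws are uniformly positive definite.*

*Proof.* We have $(a^2)'=(\|w\|^2)'=-2a^2V$. If $\|w_0\|\le|a_0|$, then $(\|w\|^2)'\le-c\|w\|^4$, so $w\to0$. Otherwise $\|w\|^2\ge\|w_0\|^2-a_0^2>0$. Then $a$ decays exponentially, and the path of $w$ has length at most $C_0a_0^2\|w_0\|/(\|w_0\|^2-a_0^2)$. This bound vanishes as $a_0\to0$, which gives full support. By Assumption 3 each $K$ is positive definite, and $K$ is continuous on $[0,\infty]$ by dominated convergence. ∎

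Fix $S>s$ and put $\hat K=\langle\psi\psi^\top\rangle$. Call a state *regular* if
$$\langle|\theta|^6\rangle\le H,\qquad\max_j|\theta_j|^2\le H\log m,\qquad\hat K\succeq I/H,\qquad\|a\|_\infty\le m^{-1/4}\ \text{ if }\sigma=0.\tag{C.1}$$
We choose $H$ so large that $K\succeq2I/H$ for the laws in Lemma C.1 and for $\mu_{s'}$ with $s'\le S$. We also require that, with probability tending to one, the first two conditions hold with $H/2$ whenever
$$|\theta_j|^2\le(1+|\theta_j(0)|)^2\exp\Big(C_0+2C_0\int_0^S\|\alpha_{s'}\|^2ds'\Big)\quad\text{for all }j,\tag{C.2}$$
where $C_0$ is the constant in (C.7).

Constants $c,C$ may depend on $H$, $S$ and $y$. From Section C.3 on, estimates are made up to the first failure of regularity. They will show that no failure occurs.

For unit $b$ we have $(b\cdot\psi)^2\le C_0|b\cdot\Phi|$. So at regular states the NTK matrix satisfies $\Theta\succeq\langle\Phi\Phi^\top\rangle\succeq cI$.

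### C.2 The Kernel Phase

With probability tending to one, $\max_j|\theta_j(0)|\le C\sqrt{\log m}$. For bounded $\|\theta-\theta_0\|$, $\|e\|$ and $\|z\|$, the gradient $\nabla_\theta F$ is then $C\sqrt{\log m/m}$-Lipschitz in $(\theta,e)$. Also
$$\rho\|\nabla_eF\|\le C\rho\big(\sigma+\sqrt{\log m/m}\big)\to0 .$$
By (2), the flow stays in such a bounded region for $t\le T$. There its velocity differs by $o_p(1)$ from the vector field of linearized standard training. Grönwall's inequality gives (a) for finite $T$.

If $\rho=0$, the bound $\Theta\succeq cI$ gives exponential decay of the residual. The path length after time $T$ is then $O_p(e^{-cT})$ for both flows, which extends (a) to $T=\infty$.

Choose $T_0$ so that $L(T_0)\le\frac18\min_iy_i^2$ with probability as close to one as desired, and work on this event. Up to $T_0$ each neuron moves by $O_p(\log m/\sqrt m)$. After $T_0$ we have $|f(z_i)|\ge|y_i|/2$.

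### C.3 Reaching the Kink

Define
$$\gamma_i^2=\sum_ja_j^2\phi'(w_j\cdot z_i)^2,\qquad\kappa_i=\rho\|a\|_\infty/\gamma_i .$$
Then $\mathcal E=\frac1m\sum_i\gamma_i^2=\langle a^2V\rangle$. Since $|f(z_i)|\le\frac12\gamma_i\langle(w\cdot z_i)^2\rangle^{1/2}$, we have $\gamma_i\ge c$ after $T_0$. By (C.1) and Assumption 4, $\max_i\kappa_i\le\kappa$ for a deterministic $\kappa\to0$.

Let $F_i^+$ and $F_i^-$ be the maximum and minimum of $F_i(e)$ over $\|e\|\le\rho$. Put
$$r_i=\tfrac12(F_i^++F_i^-)-y_i,\qquad\omega_i=\tfrac12(F_i^+-F_i^-),\qquad R_i=|r_i|+\omega_i,$$
so that $L=\frac12\sum_iR_i^2$.

**Lemma C.2.** *Where $\kappa_i<1/4$, the functions $F_i^\pm$ are $C^1$ and $\omega_i=\rho\gamma_im^{-1/2}(1+O(\kappa_i))$. With $h_j=w_j\cdot z_i$, and $c_j=c_\pm$ according to the sign of $h_j$,*
$$\sqrt m\,\partial_{a_j}F_i^\pm=\phi(h_j)\pm\frac{\rho}{\gamma_i}a_j\phi'(h_j)^2(1+O(\kappa_i)),$$
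$$\sqrt m\,\nabla_{w_j}F_i^\pm=a_j\phi'(h_j)z_i\pm\frac{\rho}{\gamma_i}a_j^2c_j\phi'(h_j)z_i(1+O(\kappa_i)).$$

*Proof.* On the ball, $\sqrt m\|\nabla_eF_i\|$ lies between $\gamma_i(1-\kappa_i)$ and $\gamma_i(1+\kappa_i)$. So extremizers lie on the boundary and satisfy $e_j=\lambda a_j\phi'(h_j+e_j)$, with $\lambda=\pm(\rho/\gamma_i)(1+O(\kappa_i))$ and $|\lambda|\|a\|_\infty\le1/3$. Solving gives
$$h_j+e_j=\frac{h_j}{1-\lambda a_jc_j}.$$
For each sign of $\lambda$, the norm $\|e\|$ is strictly increasing in $|\lambda|$, so each extremizer is unique. By Danskin's theorem $F_i^\pm$ is $C^1$, and its gradient is that of $F_i(e)$ at the extremizer. Expanding in $\lambda a_jc_j$ and using $2c_j\phi(h_j)=\phi'(h_j)^2$ gives the formulas. The estimate of $\omega_i$ is Taylor's formula. ∎

The flow is therefore
$$\dot\theta=-\sum_i\big(\pi_i\nabla r_i+R_i\nabla\omega_i\big),\qquad|\pi_i|\le R_i,\qquad\pi_i=R_i\operatorname{sign}r_i\ \text{ if }r_i\ne0.\tag{C.3}$$

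**Lemma C.3.** *The vector $r$ reaches zero at a time $t_1=o(m/\rho^2)$ and then stays zero. Moreover, $\max_j|\theta_j(t_1)-\theta_j(0)|=O_p(\log m/\sqrt m)$.*

*Proof.* In each neuron, $\nabla\omega_i$ and $\nabla r_i-\nabla f(z_i)$ are bounded by $O(\kappa_i)|\nabla_{\theta_j}f(z_i)|$.

Suppose $r_{i_0}\ne0$. If $r_i\ne0$, then $R_i\kappa_i\le\kappa\|\pi\|$. If $r_i=0$, then
$$R_i\kappa_i=\omega_i\kappa_i\le2\omega_{i_0}\kappa_{i_0}\le2\kappa\|\pi\|,$$
because $\omega_i\kappa_i=\rho^2\|a\|_\infty m^{-1/2}(1+O(\kappa))$ for every $i$. Hence $\dot\theta=-\sum_i\pi_i\nabla f(z_i)+O(\kappa\|\pi\|)$, and $|\dot\theta_j|\le C\|\pi\|\log m/\sqrt m$.

Let $P=\sum_i(\frac12r_i^2+\omega_i|r_i|)$. We have $|r_i|\le|\pi_i|$, and $\dot r_i=0$ almost everywhere on $\{r_i=0\}$. Thus, almost everywhere on $\{P>0\}$,
$$\dot P=\sum_i(\pi_i\dot r_i+|r_i|\dot\omega_i)\le-\pi^\top\Theta\pi+C\kappa\|\pi\|^2\le-c\|\pi\|^2,\qquad\|\pi\|^2\ge2P+c\rho^2/m .$$
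So $P$ vanishes within time $C\log(2+m/\rho^2)$ and cannot increase again. Until then, $\int\|\pi\|\,dt\le C\sqrt{P(T_0)}\le C$, which bounds the motion of each neuron. ∎

In particular, regularity holds up to $t_1$.

### C.4 Equations on the Kink

Set $\tau=\rho^2(t-t_1)/m$, with a prime for $d/d\tau$, and put $p=-\sqrt m\,\pi/\rho^2$. Now $R_i=\omega_i$, so Lemma C.2 turns (C.3) into
$$a'=p\cdot\Phi-aV(1+O(\kappa)),\qquad w'=a\nabla(p\cdot\Phi)-\tfrac12a^2\nabla V+O(\kappa a^2\|w\|).\tag{C.4}$$

**Dissipation.** We have $L=\frac12\rho^2\mathcal E(1+O(\kappa))$ and $L'=-\rho^2\langle|\theta'|^2\rangle$. For $\tau_1\le\tau_2$ this gives
$$\mathcal E(\tau_2)\le(1+C\kappa)\mathcal E(\tau_1),\qquad\int_{\tau_1}^{\tau_2}\langle a'^2\rangle\le\mathcal E(\tau_1).\tag{C.5}$$

**Growth.** By Euler's identity and Young's inequality,
$$(a^2)',\ (\|w\|^2)'\le C_0\|p\|^2V-a^2V.\tag{C.6}$$
Consequently,
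$$(|\theta|^2)'\le C_0\|p\|^2|\theta|^2.\tag{C.7}$$

**The multiplier.** Put $\Omega_i(a,w)=aV\Phi_i+\frac12a^3\nabla\Phi_i\cdot\nabla V$. Substituting (C.4) into $r'=0$ yields
$$\Theta p=\langle\Omega\rangle+O(\kappa)\big(\|p\|+\langle|a|\,\|w\|^2|\theta|^2\rangle\big).$$
Since $\|\Omega\|\le C|a|\,\|w\|^2|\theta|^2\le C|a|\sqrt V\,|\theta|^3$, we obtain
$$\|p\|\le C\sqrt{\mathcal E},\qquad\|p\|\le C\|\langle\Omega\rangle\|+C\kappa.\tag{C.8}$$

If $\sigma=0$, then Lemma C.3, (C.5) and (C.8) give $\sup\|p\|=O_p(\log m/\sqrt m)$. By (C.4), $|a_j|$ is nonincreasing whenever $|a_j|>2C_0\|p\|$. Thus $\|a\|_\infty=O_p(\log m/\sqrt m)$, and the last condition in (C.1) does not fail.

### C.5 The Second Time Scale

Fix $T$. Let $\bar\theta_j$ solve (4) from the initial value of neuron $j$, and let $n_j$ be one plus the norm of that value. Put $\Delta=\langle n^4|\theta-\bar\theta|\rangle$. In this subsection constants may depend on $T$. By (C.7) and (C.8), $|\theta_j|\le Cn_j$ on $[0,T]$.

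The free flow commutes with $a\mapsto-a$, and $\Omega$ is odd in $a$. So the vectors $\Omega(\bar\theta_j(\tau))$ are i.i.d. and centered, and $\int_0^T\|\langle\Omega(\bar\theta)\rangle\|^2=O_p(1/m)$. By (C.8),
$$\|p\|\le C\big(\Delta+\|\langle\Omega(\bar\theta)\rangle\|+\kappa\big).$$
Comparing (C.4) with (4) gives $|\theta-\bar\theta|'\le Cn^2|\theta-\bar\theta|+Cn^3(\|p\|+\kappa)$. Hence, for every $A\ge1$,
$$\Delta'\le CA^2\Delta+C\langle n^7\mathbf 1_{n>A}\rangle+C\|\langle\Omega(\bar\theta)\rangle\|+C\kappa .$$
The second term is at most $Ce^{-cA^2}+o_p(1)$.

Take an interval of length $\ell<c/C$ at whose start $\Delta\to0$. On it, Grönwall's inequality gives $\Delta\le Ce^{(C\ell-c)A^2}+o_p(1)$. Letting $A\to\infty$ shows that $\Delta\to0$ on the whole interval. The first interval qualifies by Lemma C.3, and finitely many cover $[0,T]$. Thus
$$\sup_{[0,T]}\Delta\to0,\qquad\int_0^T\|p\|^2\to0.\tag{C.9}$$
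Now (C.7) gives (C.2). The law of large numbers, which is uniform in $\tau$ by equicontinuity, gives $\hat K\succeq(2/H-o_p(1))I$. So regularity persists on $[0,T]$, and (b) follows.

### C.6 The Third Time Scale

We now work on $[T,T+Sm]$, with $s(\tau)=(\tau-T)/m$. Constants no longer depend on $T$. Let $\varepsilon$ denote any quantity that tends to zero in probability when first $m\to\infty$ and then $T\to\infty$.

Let $\tilde w_j(s)$ be the trajectory of (5) started at $\lim_{\tau\to\infty}\bar w_j(\tau)$. These trajectories are i.i.d., with law $\mu_s$ at time $s$. Write $w^\sharp=\|w\|w$ and
$$\Gamma(\tau)=\big\langle\|w^\sharp(\tau)-\tilde w^\sharp(s(\tau))\|\big\rangle .$$
By (C.9) and Lemma C.1, $\Gamma(T)=\varepsilon$ and $\mathcal E(T)=\varepsilon$. The vector of training outputs $\mathbf f=\sqrt m\langle a\Phi\rangle$ satisfies $\|\mathbf f-y\|\le\sqrt{2L}=\varepsilon$ throughout.

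**Step 1: the output layer is nearly optimal.** Define
$$\hat p=\hat K^{-1}\mathbf f/\sqrt m,\qquad\hat a=\hat p\cdot\Phi/V,\qquad X=\langle(a-\hat a)^2V\rangle,\qquad Y=\langle(a-p\cdot\Phi/V)^2V\rangle .$$
In the $V$-weighted inner product, $\hat a$ is the orthogonal projection of $a$ onto the span of the coordinates of $\Phi/V$. Therefore
$$Y=X+(p-\hat p)^\top\hat K(p-\hat p),\qquad\mathcal E=X+\mathbf f^\top\hat K^{-1}\mathbf f/m.\tag{C.10}$$
In particular, $\mathcal E+\|p\|^2\le C(Y+1/m)$.

Fix a small $\delta>0$. By (C.4), a neuron with $\|w\|\ge\delta$ contributes at most $C\delta^{-2}a'^2+C\kappa^2a^2V$ to $Y$. A neuron with $\|w\|<\delta$ contributes at most $2a^2V+C\delta^2\|p\|^2$. Multiplying (C.6) by $\mathbf 1_{\|w\|<\delta}$ and integrating gives
$$\int a^2V\,\mathbf 1_{\|w\|<\delta}\le\delta^2+C\delta^2\int\|p\|^2 .$$
Together with (C.5),
$$\int Y\le C\delta^{-2}\mathcal E(T)+C\delta^2+C(\delta^2+\kappa^2)\Big(\int Y+S\Big).$$
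Absorb the last integral into the left side. Since $\delta$ is arbitrary,
$$\int Y\,d\tau=\varepsilon.\tag{C.11}$$

**Step 2: the hidden layer follows (5).** Note that $v_{\hat p}(w)=\hat a\nabla(\hat p\cdot\Phi)-\frac12\hat a^2\nabla V$ and $|\hat a|+\|\hat p\|\le C/\sqrt m$. With $q=|a-\hat a|+\|p-\hat p\|$, equation (C.4) gives
$$\|w'-v_{\hat p}(w)\|\le C\|w\|\big(q^2+q/\sqrt m+\kappa/m\big).$$
By (C.10), $\langle\|w\|^2q^2\rangle\le CY$. So (C.11) and Cauchy–Schwarz yield
$$\int\big\langle\|w\|\,\|w'-v_{\hat p}(w)\|\big\rangle\le C\int\big(Y+\sqrt{Y/m}+\kappa/m\big)=\varepsilon.\tag{C.12}$$

Put $\hat\alpha=\sqrt m\,\hat p$, so that $v_{\hat p}=v_{\hat\alpha}/m$. In the coordinate $w^\sharp$, the matrix $\psi\psi^\top$ and the transported vector field $v_\alpha$ are 1-homogeneous and Lipschitz on the sphere. They are therefore globally Lipschitz. The law of large numbers, uniform on $[0,S]$, gives
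$$\|\hat K-K(\mu_{s(\tau)})\|+\|\hat\alpha-\alpha_{s(\tau)}\|\le C\Gamma+\varepsilon .$$
The derivative of $w\mapsto w^\sharp$ has norm $2\|w\|$. By (C.12),
$$\Gamma(\tau)\le\varepsilon+\frac Cm\int_T^\tau\Gamma,$$
and hence $\sup\Gamma=\varepsilon$.

It follows that $\hat K\succeq(2/H-\varepsilon)I$. By (C.9)–(C.11), we also have $\int_0^\tau\|p\|^2\le2\int_0^S\|\alpha_{s'}\|^2ds'+\varepsilon$, so (C.7) gives (C.2). Thus regularity holds up to $T+Sm$, with probability tending to one in the iterated limit.

**Step 3: convergence at a given time.** The time $t=sm^2/\rho^2$ corresponds to a $\tau$ with $s(\tau)\to s$. By (C.10), $m\mathcal E=mX+J_{s(\cdot)}+\varepsilon$ uniformly in time.

Fix $\eta\in(0,s/2)$. By (C.11), some $\tau_1\in[\tau-\eta m,\tau]$ has $mX(\tau_1)=\varepsilon$. The function $J$ is continuous and nonincreasing by (D.1) below. So (C.5) gives
$$mX(\tau)\le J_{s-\eta}-J_s+\varepsilon .$$
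Letting $\eta\to0$ shows that $mX(\tau)\to0$ and $m\mathcal E\to J_s$.

Split the output as
$$f(z)=\sqrt m\,\big\langle(a-\hat a)\phi(w\cdot z)\big\rangle+\hat\alpha\cdot\big\langle\Phi\,\phi(w\cdot z)/V\big\rangle .$$
The first term is $O(\sqrt{mX})$. The second tends to $\bar f_s(z)$, because its integrand is Lipschitz in $w^\sharp$. Finally, for $\|e\|\le\rho'$,
$$|F(a,wz+e)-f(z)|\le C\rho'\sqrt{\mathcal E}+\rho'^2\|a\|_\infty/\sqrt m\to0 .$$
These estimates are uniform for bounded $z$, which proves (c). ∎

## D Proof of Theorem 4

### D.1 Generic Labels

For $\beta\in\mathbb R^M$, let $g_\beta=\beta\cdot\psi$ on the unit sphere. In this appendix, $\nabla g_\beta$ is the spherical gradient. Define
$$\mathcal C(\beta)=\{u:\nabla g_\beta(u)=0,\ g_\beta(u)\in\{-1,0,1\}\},\qquad\mathcal B(y)=\{\beta:y\in\operatorname{span}\psi(\mathcal C(\beta))\}.$$

We use four standard facts about semialgebraic sets (Bochnak et al., 1998):

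- Semialgebraic surjections have semialgebraic sections.
- A semialgebraic map is smooth on each piece of a finite partition of its domain into connected smooth manifolds.
- A semialgebraic map from a set of dimension at most $M$ to $\mathbb R^M$ has finite fibers outside a null set.
- A $C^1$ semialgebraic function has finitely many critical values.

**Lemma D.1.** *Outside a null set of labels, $\mathcal B(y)$ is finite.*

*Proof.* The map $\psi$ is $C^1$ and semialgebraic on the sphere, so $\Sigma=\{(\beta,y):y\ne0,\ \beta\in\mathcal B(y)\}$ is semialgebraic. On $\Sigma$, choose semialgebraically $u_l\in\mathcal C(\beta)$ and $b_l\in\mathbb R$, for $l\le M$, with $y=\sum_lb_l\psi(u_l)$. Partition $\Sigma$ into connected manifolds on which these choices are smooth.

On each piece $\beta\cdot\psi(u_l)$ is constant. Since $u_l$ is critical for $g_\beta$, differentiation gives $\psi(u_l)\cdot d\beta=0$. Hence $y\cdot d\beta=0$ on the piece. Taking the exterior derivative shows that the symplectic form $\sum_idy_i\wedge d\beta_i$ vanishes there. An isotropic subspace of $\mathbb R^{2M}$ has dimension at most $M$, so $\dim\Sigma\le M$. Now project onto $y$. ∎

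**Lemma D.2.** *Let $y$ be generic and $B<\infty$. There is $c>0$ such that every signed measure $\lambda$ with $\|\lambda\|_{\rm TV}\le B$ and $\int\psi\,d\lambda=y$ satisfies*
$$\int\big(|g_\beta|+\|\nabla g_\beta\|\big)\,d|\lambda|\ge c\|\beta\|\qquad\text{for all }\beta .$$

*Proof.* Otherwise, compactness gives a unit vector $\beta$ and a measure representing $y$ that is supported on $\{g_\beta=0,\nabla g_\beta=0\}$. Then every multiple of $\beta$ lies in $\mathcal B(y)$, contradicting finiteness. ∎

### D.2 Normalization and Global Existence

The field $v_\alpha$ is 1-homogeneous and $C\|\alpha\|^2$-Lipschitz. So (5) is a locally Lipschitz equation for the flow map in $C(\mathbb S^{k-1},\mathbb R^k)$, as long as $K\succ0$. It has a unique maximal solution. The identity $K\alpha=y$ says that $\bar f_s$ interpolates.

Let $N=\int\|w\|^2d\mu_s$ and $E=JN$. Euler's identity and $\dot J=-\alpha^\top\dot K\alpha$ give
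$$\frac{dN}{ds}=2J,\qquad\frac{dJ}{ds}=-2\int\|v_\alpha\|^2d\mu_s.\tag{D.1}$$
Let $\nu$ be the law of $u=w/\|w\|$ under $\|w\|^2\mu_s/N$. Put $\beta=\alpha\sqrt{N/J}$ and $g=g_\beta$. Then
$$\int g^2d\nu=1,\qquad y=\sqrt E\int g\,\psi\,d\nu,\qquad\beta\cdot y=\sqrt E,\qquad\bar f_s(z)=\sqrt E\int g(u)\frac{\phi(u\cdot z)}{\sqrt{V(u)}}\,d\nu.\tag{D.2}$$
In particular,
$$0<\mathrm{OPT}\le\|\bar f_s\|_V\le\sqrt E.\tag{D.3}$$

Use the time $r=\frac12\log(N/N_0)$, so that $dr=(J/N)\,ds$. Nonzero trajectories satisfy
$$\frac{du}{dr}=\tfrac12\nabla(g^2),\qquad\frac{d\log\|w\|}{dr}=g^2,\tag{D.4}$$
and (D.1) becomes
$$\frac{d\log E}{dr}=-2D,\qquad D=\int\big((g^2-1)^2+g^2\|\nabla g\|^2\big)\,d\nu .$$
So $E$ decreases to a limit $E_\infty>0$, and $\int D\,dr<\infty$. Lemma D.2, applied to $\lambda=\sqrt E\,g\nu$, gives
$$\|\beta\|\le C\int\big(g^2+|g|\,\|\nabla g\|\big)\,d\nu\le C(1+\sqrt D).\tag{D.5}$$

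Suppose the maximal time were finite. Then $r$ would stay bounded, since $J/N$ decreases, and $\int\|\alpha\|^2ds=\int\|\beta\|^2dr<\infty$. The flow maps would converge to a bi-Lipschitz homeomorphism of $\mathbb R^k$. The limiting measure would have full support, so $K\succ0$ and the solution would extend.

The solution is therefore global, and every $\mu_s$ has full support. Since $d(N^2)/ds=4E$, we have $r\to\infty$.

### D.3 Convergence of the Dual Variable

Call a sequence $r_l\to\infty$ *good* if $D(r_l)\to0$.

**Lemma D.3.** *There is $\beta_*$ such that $\beta(r_l)\to\beta_*$ along every good sequence.*

*Proof.* By (D.5), $\beta$ is bounded along a good sequence. At any limit point $(\bar\beta,\bar\nu)$, we have $|g_{\bar\beta}|=1$ and $\nabla g_{\bar\beta}=0$ on the support of $\bar\nu$. Also $y=\sqrt{E_\infty}\int g_{\bar\beta}\psi\,d\bar\nu$. Thus $\bar\beta\in\mathcal B(y)$.

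Let $r_l$ and $r_l'$ be good sequences with $|r_l-r_l'|\le2$. By (D.4), every $C^1$ function $\chi$ satisfies
$$\Big|\frac d{dr}\int\chi\,d\nu\Big|=\Big|\int\big(g\nabla g\cdot\nabla\chi+2(g^2-1)\chi\big)d\nu\Big|\le C\|\chi\|_{C^1}\sqrt D .$$
So joint limit points of the two sequences have the form $(\bar\beta,\bar\nu)$ and $(\bar\beta',\bar\nu)$, with the same measure. For $b=\bar\beta-\bar\beta'$ we get $\int g_b\psi\,d\bar\nu=0$, hence $g_b=0$ on the support of $\bar\nu$. Also $\nabla g_b=0$ there. Lemma D.2 forces $b=0$. Therefore $\beta(r_l)-\beta(r'_l)\to0$.

Now choose $r_l\in[l,l+1]$ with $D(r_l)\le\int_l^{l+1}D$. The sequence $\beta(r_l)$ is bounded, its increments tend to zero, and it has finitely many limit points. So it converges. By the previous paragraph, every good sequence has the same limit. ∎

Put $G=g^2$ and $G_*=g_{\beta_*}^2$. For every $\eta>0$ there is $C_\eta$ such that, for all large $r$,
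$$\|G-G_*\|_{C^1}\le\eta+C_\eta D.\tag{D.6}$$
Indeed, by Lemma D.3 the left side is at most $\eta$ when $r$ is large and $D$ is below a threshold. Above the threshold, (D.5) bounds it by $C(1+D)\le C_\eta D$.

### D.4 Optimality

Suppose $\max G_*>1$. Choose $1<\ell_1<\ell_2<\max G_*$ such that $[\ell_1,\ell_2]$ contains no critical value of $G_*$. Then $\|\nabla G_*\|\ge c$ on the band $\{\ell_1\le G_*\le\ell_2\}$. Take $\eta<\ell_1-1$ small. By (D.4) and (D.6), a trajectory in the band satisfies
$$\frac d{dr}G_*(u)=\tfrac12\nabla G_*\cdot\nabla G\ge\tfrac12c^2-C\eta-CC_\eta D\ge-CC_\eta D .$$
Choose a large $r_1$ with $CC_\eta\int_{r_1}^\infty D<\ell_2-\ell_1$. Every trajectory with $G_*(u(r_1))>\ell_2$ then keeps $G_*(u)>\ell_1$ forever. For such a trajectory,
$$\frac{d\log\|w\|}{dr}\ge\ell_1-\eta-C_\eta D .$$
These trajectories have positive mass, by full support. Hence $N\ge ce^{2(\ell_1-\eta)r}$, which contradicts $N=N_0e^{2r}$.

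So $|g_{\beta_*}|\le1$ on the whole sphere. If $\int\Phi\,d\lambda=y$, then by (D.2),
$$\sqrt{E_\infty}=\beta_*\cdot y=\int g_{\beta_*}\sqrt V\,d\lambda\le\int\sqrt V\,d|\lambda| .$$
Thus $\sqrt{E_\infty}\le\mathrm{OPT}$, and (D.3) completes the proof. ∎

## E Proof of Theorem 5

Let $\|\cdot\|_1$ be the variation norm without the weight $\sqrt V$.

**Lemma E.1.** *Every odd parity agrees on $\{\pm1\}^k$ with a function $f$ satisfying $\|f\|_1\le6k^{3/2}$.*

*Proof.* Let $q=|U|$, let $\epsilon$ be uniform on $\{\pm1\}^U$, and put $Z=\sum_l\epsilon_l$ and $b_q=\mathbb E[\chi_U(\epsilon)\phi(Z)]$. Changing signs shows that
$$\mathbb E[\chi_U(\epsilon)\phi(\epsilon\cdot z_U)]=b_q\chi_U(z).$$
This represents $\chi_U$ with norm at most $q/|b_q|$, and $b_1=1/4$.

For $q\ge3$, write $\phi(Z)=\frac14Z^2(1+\operatorname{sign}Z)$ and $Z^2=q+\sum_{l\ne l'}\epsilon_l\epsilon_{l'}$. The Fourier coefficients of the majority function $\operatorname{sign}Z$ in degrees $q$ and $q-2$ are $\pm A$ and $\mp A/(q-2)$, where $A=2^{1-q}\binom{q-1}{(q-1)/2}\ge(2q)^{-1/2}$ (O'Donnell, 2014, Theorem 5.19). Hence
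$$|b_q|=\frac A4\Big|q-\frac{q(q-1)}{q-2}\Big|\ge\frac A4 ,$$
and $q/|b_q|\le4\sqrt2\,q^{3/2}$. ∎

**Part (a).** With probability at least $1-M^22^{-k}$, no two sample points are equal or opposite. By the contraction inequality, the class $\{z\mapsto\pm\phi(u\cdot z):\|u\|=1\}$ has Rademacher complexity $O(k/\sqrt M)$. Since $V(u)=2\sum_i\phi(u\cdot z_i)$ has mean $M/2$, we have $M/4\le V\le M$ on the sphere with probability $1-O(k^{-5})$.

On these events Assumption 3 holds, $y$ is almost surely generic, and
$$\tfrac12\sqrt M\,\|f\|_1\le\|f\|_V\le\sqrt M\,\|f\|_1 .$$

On the cube,
$$\mathbf 1_{z=z_i}-\mathbf 1_{z=-z_i}=2^{1-k}\sum_{U'\text{ odd}}\chi_{U'}(z_i)\chi_{U'}(z).$$
Adding these functions to $\chi_U$ with coefficients $\zeta_i$ gives an interpolant. Since $\sum_i|\zeta_i|\le1$, Lemma E.1 bounds its norm $\|\cdot\|_1$ by $12k^{3/2}$. By Theorem 4, $\|\bar f_s\|_1\le B:=25k^{3/2}$ for all large $s$.

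Functions with $\|f\|_1\le B$ are bounded by $Bk/2$ on the cube and have Rademacher complexity $O(Bk/\sqrt M)$. By symmetrization and contraction, the expected uniform deviation of their squared error against $\chi_U$ is
$$O(B^2k^2/\sqrt M)=O(1/k).$$
The empirical error of $\bar f_s$ is at most $M^{-2}$. By Markov's inequality, with probability $1-O(k^{-1/2})$ its clean risk is at most $k^{-1/2}$ for all large $s$. Theorems 1 and 3(c) identify this clean risk with the limit of the robust risk of the trained network.

**Part (b).** This is the standard dimension argument (see Hsu, 2021). Condition on the inputs, $g_0$ and $\mathsf K$. The output lies in a subspace of $L^2(\{\pm1\}^k)$ that has dimension at most $M+1$ and does not depend on $U$. Let $\Pi$ be the orthogonal projection onto it. The $2^{k-1}$ odd parities are orthonormal, so $\sum_U\|\Pi\chi_U\|^2\le M+1$. The clean risk for target $\chi_U$ is at least $1-\|\Pi\chi_U\|^2$. Averaging over $U$ gives the claim. ∎
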